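# The limits of averaging over importance-weighting exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, importance-weighted least squares is often stabilized by raising the density ratio to a power in $[0,1]$. Zhang, Xie and Zhang (2026) average over these powers and prove optimality relative to the best convex combination of the candidates. We determine how good that combination is. We consider a fixed-dimensional homoskedastic linear model, misspecification of order $n^{-1/2}$ in the target $L^2$ norm, and a known density ratio that varies by a factor of at most $K$. Relative to the best reweighting estimator, the best convex average inflates the maximum prediction risk by a factor of exact order $K^{1/4}$ in the worst design. We find the order for every finite grid of exponents, and the optimal grids. In a three-point example with Gaussian errors, the $K^{1/4}$ loss holds in finite samples for every data-driven choice of convex weights. In a second example, the criterion of Zhang, Xie and Zhang loses $K^{1/2}$ for every grid and penalty. Finally, we allow signed weights, matrix-valued when there are several regressors, which may depend on the design and the misspecification radius but not on the responses. A sharp threshold then occurs at $(2\pi)^{-1}\log K\log\log K$ candidates. As $K\to\infty$, the worst-case inefficiency diverges for every grid below the threshold, and tends to one for the equally spaced grid above it.

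## 1 Introduction

A prediction rule is often trained on one population and used on another. Under covariate shift, the two populations share a regression function but have different covariate distributions. The appropriate correction depends on the working model. Unweighted fitting is efficient when the model is correct, whereas weighting by the target-to-source density ratio $\delta$ removes the bias caused by misspecification, at some cost in variance (Shimodaira, 2000; Ge et al., 2024).

The classical compromise uses the weights $\delta^\lambda$ with $\lambda\in[0,1]$ (Shimodaira, 2000; Sugiyama et al., 2007). The same device is used in off-policy learning (Aouali et al., 2023). Other compromises include truncation (Ma et al., 2023), shrinkage derived from risk bounds (Su et al., 2020), and optimized group weights (Holstege et al., 2025). The relative weights $\delta/(\delta+t)$ were introduced by Yamada et al. (2013), and Yamamoto and Wainwright (2026) showed that they arise from penalizing an auxiliary component in the target $L^2$ norm. Lei et al. (2021) studied minimax linear estimation under covariate shift with approximation error.

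Zhang, Xie and Zhang (2026) recently replaced the selection of $\lambda$ by model averaging. Their adaptive importance-weighted model averaging (AIWMA) procedure chooses weights in the simplex over a grid of exponents, which may grow with the sample size. Under misspecification and rate conditions, it is asymptotically as good as the best convex combination of its candidates. This guarantee is internal to the candidate family. It does not say how much is lost by using powers, by restricting the weights to the simplex, or by using a particular grid.

This paper answers these three questions for a known density ratio with $\sup\delta/\inf\delta\le K$. We work with a fixed number of regressors and local misspecification, so that bias and variance have the same order. The table gives the worst-case ratio of the maximum risk of the best average to that of the best reweighting estimator.

| Estimators allowed | Worst-case inefficiency |
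|---|---|
| $\lambda=0$ alone, or $\lambda=1$ alone | of order $K$ |
| Convex averages of $\lambda=0$ and $\lambda=1$ | of order $K^{1/2}$ |
| Convex averages over $\{0,0.1,\ldots,1\}$ | of order $K^{3/11}$ |
| Convex averages over all of $[0,1]$ | of order $K^{1/4}$ |
| Signed averages, any grid of size at most $\frac{1-\epsilon}{2\pi}\log K\log\log K$ | tends to $\infty$ |
| Signed averages, equally spaced grid of size at least $\frac{1+\epsilon}{2\pi}\log K\log\log K$ | tends to $1$ |

In the table, the weights may depend on the design and the misspecification radius but not on the responses, and signed weights are matrices when there are several regressors. A separate finite-sample result shows that choosing convex weights from the responses cannot remove the $K^{1/4}$ loss. We are not aware of earlier sharp bounds of this kind for the exponent family.

Our analysis draws on several established ideas. Local misspecification is the framework of Hjort and Claeskens (2003), and our benchmark is a minimax linear risk in the manner of Donoho (1994) and Armstrong and Kolesár (2021). The optimality of relative weights for one parameter is an instance of the Gauss–Markov theorem and is not claimed as new. The bound on the cost of inexact weights is the Kantorovich inequality, used for this purpose by Tukey (1948). For ordinary polynomials, the extra logarithm in our threshold is familiar from the theory of fast decreasing polynomials (Ivanov and Totik, 1990), and our construction discretizes a logarithmic potential as in Totik (1994). Borwein and Erdélyi (2000) showed that exponential sums obey several polynomial inequalities up to constants. To keep the sharp constant for every grid, we compare the two through the Harish-Chandra–Itzykson–Zuber integral.

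Section 2 describes the model. Section 3 defines the inefficiency and reduces it to a problem of relative approximation. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Problem setup

### 2.1 Covariate shift and the candidate estimators

We observe $n$ independent source observations $y_i=f(x_i)+\varepsilon_i$, where $E(\varepsilon\mid x)=0$ and $E(\varepsilon^2\mid x)=\sigma^2>0$. Source and target expectations are written $E$ and $E_T$, so that $E_Tg=E(\delta g)$. The working model is $h(x)^\top\theta$ with $\theta\in\mathbb R^p$, and it contains an intercept. A *design* consists of the two covariate distributions and the basis $h$.

**Assumption 1.** The dimension $p$ is fixed, $E\|h\|^2<\infty$, and $E_T(hh^\top)$ is nonsingular.

**Assumption 2.** The density ratio is known, and $\operatorname{ess\,sup}\delta\le K\operatorname{ess\,inf}\delta$ for some $K>1$.

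By Assumption 1, we may change basis so that $E_T(hh^\top)=I$. Assumption 2 separates the effect of the candidate family from that of density-ratio estimation. Throughout, $L=\log K$.

The candidate with exponent $\lambda$ is
$$
\hat\theta(\lambda)=\Big\{\sum_i\delta(x_i)^\lambda h(x_i)h(x_i)^\top\Big\}^{-1}\sum_i\delta(x_i)^\lambda h(x_i)y_i .
$$
A *grid* is a set $\Lambda=\{0=\lambda_1<\cdots<\lambda_M=1\}$. Its endpoints give ordinary least squares (OLS) and importance-weighted least squares (IWLS).

An *average* is an estimator $\sum_mW_m\hat\theta(\lambda_m)$ with $\sum_mW_m=I$. It is *convex* if $W_m=w_mI$ with $w_m\ge0$. A *signed* average may use arbitrary real $p\times p$ matrices. For $p=1$, these are real weights summing to one.

The loss of an estimator is $\ell(\hat\theta)=E_T(f-h^\top\hat\theta)^2$, with $\hat\theta$ held fixed in the expectation. Its conditional mean given the observed covariates is the target excess prediction error, or TEPE, of Zhang, Xie and Zhang (2026).

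### 2.2 Local misspecification

For a fixed misspecified $f$, the approximation error dominates the TEPE, and IWLS is already optimal to first order. To compare reweighting rules, we therefore take
$$
f=h^\top\theta^*+\sigma n^{-1/2}g,\qquad E_T(hg)=0,\qquad E_Tg^2\le t, \tag{1}
$$
where $t>0$ is the squared misspecification radius.

Let $\Psi$ be the set of square-integrable $\mathbb R^p$-valued functions $\psi$ with $E(\psi h^\top)=I$. Each $\psi\in\Psi$ is the influence function of the *reweighting estimator*
$$
\Big\{\sum_i\psi(x_i)h(x_i)^\top\Big\}^{-1}\sum_i\psi(x_i)y_i .
$$
The candidate $\hat\theta(\lambda)$ has influence function $\psi_\lambda=\{E(\delta^\lambda hh^\top)\}^{-1}\delta^\lambda h$. An average with fixed weights has influence function $\sum_mW_m\psi_{\lambda_m}$. Define
$$
R_t(\psi)=t\,\big\|E(\psi\psi^\top/\delta)\big\|+E\|\psi\|^2,\qquad R_t^*=\inf_{\psi\in\Psi}R_t(\psi),
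$$
where the matrix norm is the spectral norm.

**Proposition 1.** *Suppose that Assumptions 1–2 and (1) hold, with $g$ fixed. A reweighting estimator or fixed-weight average with influence function $\psi$ satisfies*
$$
n\,\mathrm{TEPE}/\sigma^2\xrightarrow{p}E_Tg^2+\|E(\psi g)\|^2+E\|\psi\|^2 .
$$
*Unless $h$ spans all square-integrable functions, the maximum of this limit over the functions $g$ in (1) is $R_t(\psi)$.*

In the excluded case, $\Psi$ has one element and there is nothing to compare. For $p=1$, we have $R_t(\psi)=E\{\psi^2/\omega_t(\delta)\}$, where
$$
\omega_t(d)=\frac{d}{d+t},
$$
and least squares with the relative weights $\omega_t(\delta)$ attains $R_t^*$.

## 3 The inefficiency of exponent averaging

For $\Lambda\subseteq[0,1]$, define
$$
A_p^+(\Lambda,K)=\sup_{\text{designs},\ t>0}\ \inf_{\text{convex averages}}\ \frac{R_t(\sum_mW_m\psi_{\lambda_m})}{R_t^*}.
$$
The designs satisfy Assumptions 1–2, and each average uses finitely many exponents from $\Lambda$. Define $A_p^\pm(\Lambda,K)$ in the same way with signed averages. In both cases the weights may be tuned to the design and to $t$.

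These quantities are governed by a deterministic problem. The *distortion* of a positive function on $[1,K]$ is the ratio of its maximum to its minimum. Let
$$
\kappa^+(\Lambda,K)=\sup_{t>0}\ \inf_P\ \operatorname{distortion}(P/\omega_t),
$$
where $P(d)=\sum_mc_md^{\lambda_m}$ is positive on $[1,K]$, with $\lambda_m\in\Lambda$ and $c_m\ge0$. Define $\kappa^\pm$ by allowing real coefficients, and $\kappa^0$ by allowing only one term. Finally, put
$$
k(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.
$$
For $\kappa\ge1$, this function is increasing and lies between $\kappa/4$ and $\kappa$.

**Proposition 2.** *For every $p$, $\Lambda$ and $K$, the following hold.*

*(i) $A_p^+\ge k(\kappa^+)$ and $A_p^\pm\ge k(\kappa^\pm)$, with equality in both when $p=1$.*

*(ii) $A_p^+\le p\,k(\kappa^0)$.*

*(iii) If $k(\kappa^\pm)<1+\beta^2$ for some $\beta\in(0,1]$, then $A_p^\pm\le(1+p\beta)(1+\sqrt\beta)^2$.*

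Part (i) converts a failure of uniform relative approximation into one design on which all averages fail together.

## 4 Theoretical properties of exponent averaging

### 4.1 The cost of convex averaging

We first make every exponent available.

**Theorem 1.** *For every $p\ge1$ and $K>1$,*
$$
k\{\cosh(L/4)\}\le A_p^+([0,1],K)\le p\,k\{\cosh(L/4)\}.
$$
*The upper bound holds even if only one exponent is used, chosen according to the design and $t$. As $K\to\infty$, $k\{\cosh(L/4)\}\sim K^{1/4}/8$.*

For $p=1$, Theorem 1 gives the exact inefficiency, and shows that averaging and selection have the same worst case. The obstruction is one of shape. On logarithmic axes, $\omega_t$ is concave, whereas every positive combination of powers is convex.

### 4.2 Finite grids

For a grid $\Lambda$, let
$$
\gamma(\Lambda)=\max_{1\le m<M}\Big(\frac1{\lambda_{m+1}}+\frac1{1-\lambda_m}\Big)^{-1}.
$$

**Theorem 2.** *For every grid $\Lambda$, every $p\ge1$ and every $K>1$,*
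$$
K^{\gamma(\Lambda)}/16\le A_p^+(\Lambda,K)\le2p\,K^{\gamma(\Lambda)}.
$$
*Among grids of size $M\ge2$, the minimum of $\gamma(\Lambda)$ is $1/\{4\cos^2(\pi/2M)\}$. It is attained by*
$$
\lambda_m=\frac12+\frac12\tan\frac{\pi}{2M}\,\tan\frac{(2m-M-1)\pi}{2M},\qquad m=1,\ldots,M.
$$

The optimal grids are densest near $\lambda=1/2$, and their exponent exceeds $1/4$ by $O(M^{-2})$.

### 4.3 Data-driven weights

Weights that depend on the responses might exploit cancellation between candidates. We next rule this out. Let $h\equiv1$ and $r=K^{1/4}$. For $\rho\in\{1/r,1\}$, consider the design on $\{1,2,3\}$ with probabilities
$$
\text{source: }(1,\rho,r^{-2})/Z,\qquad\text{target: }(r^{-2},\rho,1)/Z,\qquad Z=1+\rho+r^{-2}. \tag{2}
$$
Then $\delta=(r^{-2},1,r^2)$. Let $N_j$ and $\bar y_j$ be the count and the mean response in cell $j$. Let $\mathcal E$ be the event that $2/3\le N_j/EN_j\le4/3$ for all $j$.

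When $h\equiv1$, the AIWMA weights minimize
$$
C(w)=\Big\{\sum_mw_m\hat\theta(\lambda_m)-\hat\theta(1)\Big\}^2+\phi_n\hat\sigma^2\sum_mw_m\frac{\sum_i\delta(x_i)^{1+\lambda_m}}{\sum_i\delta(x_i)^{\lambda_m}\sum_i\delta(x_i)} \tag{3}
$$
over the simplex. Here $\phi_n\ge0$ is a penalty and $\hat\sigma^2\ge0$ is a variance estimate.

**Theorem 3.** *Suppose that the errors are $N(0,\sigma^2)$ and independent of the covariates. There is an absolute constant $K_0$ such that the following hold in design (2) whenever $K\ge K_0$ and $n\ge10^4K^{1/2}$.*

*(i) The event $\mathcal E$ has probability at least $0.99$. On $\mathcal E$, for every $f$ satisfying (1) with $t=1$, the estimator $\bar y_2$ has TEPE at most $9\sigma^2/(\rho n)$. If $\rho=1$, the candidate $\hat\theta(1/2)$ also has TEPE at most $55\sigma^2/n$ there.*

*(ii) Let $\rho=K^{-1/4}$. For some $f$ satisfying (1) with $t=1$, with probability at least $1/4$, every point in the convex hull of $\{\hat\theta(\lambda):0\le\lambda\le1\}$ has loss at least $K^{1/2}\sigma^2/(100n)$.*

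*(iii) Let $\rho=1$. For some $f$ satisfying (1) with $t=1$, with probability at least $1/4$, the AIWMA estimator has loss at least $K^{1/2}\sigma^2/(100n)$ for every grid and every penalty.*

By (i) and (ii), no rule for choosing convex weights avoids a loss of order $K^{1/4}$, even if it knows $f$. If the design varies with $n$ and $K=(n/10^4)^2$, every such rule is inconsistent, while $\bar y_2$ has TEPE of order $n^{-1/2}$.

Part (iii) identifies a further loss due to the criterion. Its proof shows that (3) never moves the estimate below both OLS and IWLS, even when an interior candidate is much better than either. The approximation error here is $O(1/n)$, which is outside the rate conditions of Zhang, Xie and Zhang (2026), so their theorem is not contradicted.

### 4.4 A sharp threshold for signed averaging

Signed weights remove the obstruction in Theorem 1, but only when the grid is large enough.

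**Theorem 4.** *(i) There is an absolute constant $c>0$ such that, for every $p\ge1$, every $K>1$ and every grid of size $M$,*
$$
A_p^\pm(\Lambda,K)\ge\frac18\exp\big(c\,L\,e^{-2\pi M/L}\big).
$$
*In particular, if $M\le(1-\epsilon)L\log L/(2\pi)$ with $0<\epsilon<1$, then $A_p^\pm(\Lambda,K)\ge\exp(cL^\epsilon)/8$.*

*(ii) Fix $p$ and $\epsilon>0$, and let $\Lambda_M$ be the equally spaced grid of size $M$. As $K\to\infty$,*
$$
A_p^\pm(\Lambda_M,K)\to1
$$
*uniformly over $M\ge(1+\epsilon)L\log L/(2\pi)$.*

Thus $O(\log K)$ candidates still leave a loss that is polynomial in $K$. The number needed for bounded inefficiency agrees, to first order, with the number needed for full efficiency. Unlike in Theorem 2, unequal spacing gives no first-order gain. The lower bound also covers scalar signed weights. For $p>1$, the upper bound is proved only for matrix weights.

## 5 Illustrative examples

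The loss in Theorem 1 is modest under moderate shift. For $p=1$, it is approximately $1.81$, $13.0$ and $125.5$ at $K=10^4$, $10^8$ and $10^{12}$. The grid $\{0,0.1,\ldots,1\}$ used by Zhang, Xie and Zhang (2026) has $\gamma=3/11\approx0.273$. The optimal grid of the same size has $\gamma\approx0.255$.

Large losses also occur in smooth designs. Let $h\equiv1$ and $t=1$, with source $N(0,1)$ and target $N(\mu,1)$, where $\mu>0$. The ratio is unbounded, but the proof of Proposition 1 applies whenever $R_1(\psi)<\infty$. We have $\psi_\lambda(x)=\exp(\lambda\mu x-\lambda^2\mu^2/2)$. For convex weights with $\bar\lambda=\sum_mw_m\lambda_m$, Jensen's inequality gives
$$
R_1\Big(\sum_mw_m\psi_{\lambda_m}\Big)=\sum_{l,m}w_lw_m\big\{e^{\lambda_l\lambda_m\mu^2}+e^{(1-\lambda_l)(1-\lambda_m)\mu^2}\big\}\ge e^{\bar\lambda^2\mu^2}+e^{(1-\bar\lambda)^2\mu^2}\ge2e^{\mu^2/4}.
$$
On the other hand, $R_1^*=1/E\omega_1(\delta)\le2/E\min(1,\delta)=1/\Phi(-\mu/2)$, where $\Phi$ is the standard normal distribution function. Every convex average therefore loses a factor of at least order $e^{\mu^2/8}/\mu$ as $\mu\to\infty$.

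## 6 Concluding remarks

Under local misspecification, the exponent family reduces the worst-case inefficiency from order $K$ to order $K^{1/4}$. Neither a denser grid nor a better rule for convex weights reduces it further. Signed weights attain full efficiency, at a sharply determined grid size. The results suggest adding relative weights to the candidate set, since signed averaging succeeds by approximating them.

Several questions remain. The weights in Theorem 4(ii) use the radius $t$ and may be large, and we have not given a data-driven rule for them. The exact dependence on $p$ in Theorem 1 is open, as is the performance of scalar signed weights for $p>1$. Our upper bounds also assume a known density ratio.

---

# Supplementary Material

## S1 Auxiliary results

We use two published results. The first is the minimax theorem (Sion, 1958): a supremum over a compact convex set and an infimum over a convex set may be interchanged if the objective is concave and continuous in the first variable, and convex and continuous in the second.

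The second is the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980):
$$
\det(e^{\alpha_mx_j})_{m,j\le M}=\frac{\Delta(\alpha)\Delta(x)}{\prod_{j<M}j!}\int\exp\Big(\sum_{m,j}\alpha_mx_j|U_{mj}|^2\Big)\,dU. \tag{S1}
$$
Here $\Delta$ is the Vandermonde determinant, and $dU$ is Haar probability measure on the $M\times M$ unitary matrices. Both sides are entire, so the formula holds for complex $x_j$.

**Lemma S1.** *Fix $t>0$, and let $J=E\{\omega_t(\delta)hh^\top\}$ and $V_t(\psi)=E\{\psi\psi^\top/\omega_t(\delta)\}$. Then $V_t(\psi)\succeq J^{-1}$ for every $\psi\in\Psi$.*

*Suppose that $P(d)=\sum_mc_md^{\lambda_m}$ is positive, and that $P/\omega_t$ has distortion at most $\kappa$, on an interval containing the range of $\delta$. Put $B=E\{P(\delta)hh^\top\}$. Then $\psi_P=B^{-1}P(\delta)h$ is the influence function of a signed average, and $V_t(\psi_P)\preceq k(\kappa)J^{-1}$. The average is convex if $P$ has one term, or if $p=1$ and all $c_m\ge0$.*

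*Proof.* The first claim follows from $V_t(\psi)-J^{-1}=V_t\{\psi-J^{-1}\omega_t(\delta)h\}$. The claims about averages follow by taking $W_m=c_mB^{-1}E(\delta^{\lambda_m}hh^\top)$.

Scale $P$ so that $u=P/\omega_t\in[1,\kappa]$. Then $u^2\le(1+\kappa)u-\kappa$. With $X=J^{1/2}B^{-1}J^{1/2}$, this gives
$$
J^{1/2}V_t(\psi_P)J^{1/2}\preceq(1+\kappa)X-\kappa X^2\preceq k(\kappa)I.\qquad\square
$$

**Lemma S2.** *Let $F(x)=\sum_{m=1}^Mc_me^{\alpha_mx}$ with distinct $\alpha_m\in[-1/2,1/2]$. If $|F|\le\kappa$ on $[-a,a]$, then*
$$
|F(a\sin s)|\le2\kappa e^{M+2a}\qquad\text{whenever }|\operatorname{Im}s|=1.
$$

*Proof.* Let $x_j=a\cos\{(2j-1)\pi/(2M)\}$, and let $D$ be the determinant in (S1), which is nonzero. Let $D_j(z)$ be the same determinant with $x_j$ replaced by $z$. Interpolation at the $x_j$ gives $F(z)=\sum_jF(x_j)D_j(z)/D$.

Apply (S1) to both determinants. The ratio of the Vandermonde factors is the polynomial Lagrange basis function $l_j(z)$. The integrand for $D$ is positive, and that for $D_j(z)$ differs from it by the factor $\exp\{(z-x_j)\sum_m\alpha_m|U_{mj}|^2\}$. Since $\sum_m|U_{mj}|^2=1$,
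$$
|D_j(z)/D|\le|l_j(z)|\,e^{|\operatorname{Re}z-x_j|/2}.
$$
For $z=a\sin s$ with $|\operatorname{Im}s|=1$, we have $|\operatorname{Re}z-x_j|\le a(1+\cosh1)<4a$ and $|z-x_j|\ge a(\cosh1-1)>a/2$. The Chebyshev polynomial $T_M$ satisfies $|T_M(z/a)|\le e^M$ and $|T_M'(x_j/a)|\ge M$. Hence
$$
|l_j(z)|=\frac{a\,|T_M(z/a)|}{|T_M'(x_j/a)|\,|z-x_j|}\le\frac{2e^M}{M}.
$$
Summing over $j$ proves the lemma. $\square$

**Lemma S3.** *Let $Q(s)=\sum_{j\ge0}q_j\cos js$ be real and smooth, and put $\tilde Q(s)=\sum_jjq_j\cos js$. Suppose that $|\tilde Q|\le(1-\tau)M$ for some $\tau\in(0,1)$ and some positive integer $M$. Let $v(s)=v_0+b\cos s$ with $v_0$ real and $b>0$. There is a real polynomial $\Omega$ of degree $M$ such that, for all real $s$ and all $\eta\ge1/M$,*
$$
\log|\Omega\{v(s)\}|\le-Q(s)+C_\tau,\qquad\log|\Omega\{v(s+i\eta)\}|\ge-Q(s)+\tau M\eta-C_\tau,
$$
*where $C_\tau$ depends only on $\tau$.*

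*Proof.* The even density $\varrho=(M+\tilde Q)/\pi$ lies between $\tau M/\pi$ and $2M/\pi$, and it has mass $M$ on $[0,\pi]$. Divide $[0,\pi]$ into $M$ intervals of unit mass, with centroids $s_1,\ldots,s_M$. Together with their reflections, these intervals partition the circle into arcs of lengths between $\pi/(2M)$ and $\pi/(\tau M)$. Set
$$
\Omega(z)=e^{-q_0}(2/b)^M\prod_{j=1}^M\{z-v(s_j)\}.
$$
With $\zeta=e^{-\eta+is}$, factorization gives
$$
\log|\Omega\{v(s+i\eta)\}|=-q_0+M\eta+\sum_{j,\pm}\log|\zeta-e^{\pm is_j}|.
$$
Let $Q_\eta(s)=\sum_{j\ge0}q_je^{-j\eta}\cos js$. The expansion $\log|\zeta-e^{i\varphi}|=-\sum_{j\ge1}e^{-j\eta}\cos\{j(s-\varphi)\}/j$ yields
$$
\int_{-\pi}^{\pi}\log|\zeta-e^{i\varphi}|\,\varrho(\varphi)\,d\varphi=q_0-Q_\eta(s).
$$

We compare the sum with this integral. For $\eta\ge1/M$, the second derivative of $\varphi\mapsto\log|\zeta-e^{i\varphi}|$ is bounded in absolute value by
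$$
|\zeta-e^{i\varphi}|^{-2}\le\frac{C}{M^{-2}+\operatorname{dist}(s,\varphi)^2},
$$
where the distance is measured on the circle. On each arc, the linear Taylor term at the centroid integrates to zero. The total error is therefore at most $C'\tau^{-2}\sum_{j\ge0}(1+j^2)^{-1}$. Thus
$$
\log|\Omega\{v(s+i\eta)\}|=M\eta-Q_\eta(s)+O(\tau^{-2}). \tag{S2}
$$
Since $-\partial_\eta Q_\eta$ is the Poisson extension of $\tilde Q$, we have $|Q_\eta-Q|\le(1-\tau)M\eta$. This proves the second inequality.

For real $s$ and $\varphi$, the product formula for a difference of cosines shows that $|\cos s-\cos\varphi|\le|\cos(s+i\eta)-\cos\varphi|$. Hence $|\Omega\{v(s)\}|\le|\Omega\{v(s+i/M)\}|$, and the first inequality follows from (S2) with $\eta=1/M$. $\square$

## S2 Proofs of the theoretical results

### S2.1 Proof of Proposition 1

With probability tending to one, the estimator equals $n^{-1}\sum_i\hat\psi(x_i)y_i$, where $n^{-1}\sum_i\hat\psi(x_i)h(x_i)^\top=I$. Here $\hat\psi$ is a finite combination of fixed square-integrable functions, with covariate-dependent matrix coefficients that converge in probability to those of $\psi$. By the orthogonality in (1),
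$$
n\,\mathrm{TEPE}/\sigma^2=E_Tg^2+\Big\|\frac1n\sum_i\hat\psi(x_i)g(x_i)\Big\|^2+\frac1n\sum_i\|\hat\psi(x_i)\|^2 .
$$
The law of large numbers gives the limit.

Put $\chi=\psi/\delta-h$. Then $E_T(\chi h^\top)=0$, $E(\psi g)=E_T(\chi g)$, and $E_T(\chi\chi^\top)=E(\psi\psi^\top/\delta)-I$. By the Cauchy–Schwarz inequality, the maximum of the first two terms of the limit is
$$
t+t\|E_T(\chi\chi^\top)\|=t\|E(\psi\psi^\top/\delta)\|.\qquad\square
$$

### S2.2 Proof of Proposition 2

*Upper bounds in (i) and (ii).* Since $\omega_t(cd)=\omega_{t/c}(d)$, the quantities $\kappa^0$, $\kappa^+$ and $\kappa^\pm$ are unchanged if $[1,K]$ is replaced by $[c,cK]$. Moreover,
$$
p^{-1}\operatorname{tr}V_t(\psi)\le R_t(\psi)\le\operatorname{tr}V_t(\psi).
$$
Lemma S1 now gives (ii), and the upper bounds in (i) for $p=1$.

*Lower bounds in (i).* Fix $t$. Let $\mathcal U$ be the convex cone of functions $P/\omega_t$ on $[1,K]$, where $P$ has nonnegative or real coefficients as appropriate. Let $\kappa_t$ be the infimum of the distortions of its positive members.

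A function within uniform distance $e<1$ of the constant $1$ has distortion at most $(1+e)/(1-e)$. Hence $\|1-u\|_\infty\ge e_t:=(\kappa_t-1)/(\kappa_t+1)$ for all $u\in\mathcal U$. The probability measures on $[1,K]$ are weakly compact. By the minimax theorem, one of them, $\nu$, satisfies $\int(1-u)^2d\nu\ge e_t^2$ for all $u\in\mathcal U$. Minimizing over positive multiples of $u$ gives
$$
\frac{\int u^2d\nu}{(\int u\,d\nu)^2}\ge\frac1{1-e_t^2}=k(\kappa_t)\qquad\text{whenever }\int u\,d\nu>0. \tag{S3}
$$

Let the covariate $D$ have source law proportional to $d\nu/\omega_t$, and put $\delta=D/ED$. Adjoin independent uniform signs $z_2,\ldots,z_p$, and let $h=(1,z_2,\ldots,z_p)^\top$. This design satisfies Assumptions 1–2. By (S3), any admissible combination $P$ with $EP(D)=1$ satisfies
$$
E\{P(D)^2/\omega_t(D)\}\ge k(\kappa_t)/E\omega_t(D).
$$
An average has influence function $\psi=B(D)h$, where $B(D)=\sum_mW_mD^{\lambda_m}/ED^{\lambda_m}$. Each diagonal entry of $B$ is an admissible combination with mean one. For $t'=pt/ED$,
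$$
R_{t'}(\psi)\ge E\Big\{\|\psi\|^2\Big(1+\frac{t'}{p\delta}\Big)\Big\}\ge\sum_{j=1}^pE\frac{B_{jj}(D)^2}{\omega_t(D)}\ge\frac{p\,k(\kappa_t)}{E\omega_t(D)}.
$$
The function $\omega_t(D)h/E\omega_t(D)$ belongs to $\Psi$ and has $R_{t'}=p/E\omega_t(D)$. The inefficiency is thus at least $k(\kappa_t)$. Now take the supremum over $t$.

*Part (iii).* Fix a design and $t$. For positive semidefinite $\Pi$ of trace one, let
$$
S_\Pi(\psi)=E\|\psi\|^2+t\operatorname{tr}\{(\Pi+\beta I)E(\psi\psi^\top/\delta)\},\qquad S=\max_\Pi S_\Pi .
$$
On all square-integrable functions, $R_t\le S\le(1+p\beta)R_t$ and $R_t\le S_\Pi/\beta$.

The functional $S$ is continuous, convex and coercive, so it has a minimizer $\psi'$ on the closed affine set $\Psi$. By the minimax theorem, there is a $\Pi$ with $\inf_\Psi S_\Pi=S(\psi')$. Since $S_\Pi(\psi')\le S(\psi')$, the function $\psi'$ also minimizes $S_\Pi$.

Write $t(\Pi+\beta I)=\sum_jt_je_je_j^\top$ with orthonormal $e_j$. Then $S_\Pi(\psi)=\sum_je_j^\top V_{t_j}(\psi)e_j$. For each $j$, choose $P_j$ so that the distortion $\kappa_j$ of $P_j/\omega_{t_j}$ satisfies $k(\kappa_j)\le1+\beta^2$. The function $\tilde\psi=\sum_je_je_j^\top\psi_{P_j}$ belongs to a signed average, and Lemma S1 gives $S_\Pi(\tilde\psi)\le(1+\beta^2)S(\psi')$.

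By the Pythagorean identity, $S_\Pi(\tilde\psi-\psi')\le\beta^2S(\psi')$. As $R_t^{1/2}$ is a norm,
$$
R_t(\tilde\psi)\le(1+\sqrt\beta)^2S(\psi')\le(1+\sqrt\beta)^2(1+p\beta)R_t^*.\qquad\square
$$

### S2.3 Proof of Theorem 1

By Proposition 2, it suffices to show that $\kappa^+\ge\cosh(L/4)\ge\kappa^0$ for $\Lambda=[0,1]$.

Take $t=\sqrt K$. If $P$ has nonnegative coefficients, the Cauchy–Schwarz inequality gives $P(\sqrt K)^2\le P(1)P(K)$. Thus $u=P/\omega_t$ satisfies
$$
\frac{u(1)u(K)}{u(\sqrt K)^2}\ge\frac{(1+K^{1/2})(1+K^{-1/2})}4=\cosh^2(L/4).
$$
This proves the first inequality.

For the second, fix $t$ and choose $\lambda\in[0,1]$ with $K^\lambda=(1+t)/(1+t/K)$. Then $u(d)=d^\lambda/\omega_t(d)$ satisfies $u(1)=u(K)$. In the variable $x=\log(d/t)$, which ranges over an interval of length $L$, $\log u$ is an affine function plus
$$
G(x)=\log\cosh(x/2).
$$
Consequently, $\max\log u-\log u$ at a point is the gap between the chord of $G$ and $G$ at that point. This gap equals $\int TG''$, where $T$ is a tent function with base $L$ and height at most $L/4$.

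For $0<\xi<L/4$, the set $\{T>\xi\}$ is an interval of length at most $L-4\xi$. Since $G''$ is even and decreasing in $|x|$, its integral over this set is at most $2G'(L/2-2\xi)$. Therefore
$$
\int TG''\le\int_0^{L/4}2G'(L/2-2\xi)\,d\xi=\log\cosh(L/4).\qquad\square
$$

### S2.4 Proof of Theorem 2

Write $\gamma=\gamma(\Lambda)$ and $u_\lambda(d)=d^\lambda/\omega_t(d)=d^\lambda+td^{\lambda-1}$.

*Lower bound.* Let $m$ attain the maximum defining $\gamma$. Choose $s\in(0,1)$ with $s(1-\lambda_m)=(1-s)\lambda_{m+1}=\gamma$, and put $t=K^s$. For $\lambda\le\lambda_m$, we have $u_\lambda(1)/u_\lambda(t)\ge K^\gamma/2$. For $\lambda\ge\lambda_{m+1}$, we have $u_\lambda(K)/u_\lambda(t)\ge K^\gamma/2$. Every nonnegative combination $u$ therefore satisfies $u(1)+u(K)\ge K^\gamma u(t)/2$. Hence $\kappa^+\ge K^\gamma/4$.

*Upper bound.* If $t\le1$, then $u_0$ has distortion at most $2$. If $t\ge K$, the same holds for $u_1$. Otherwise, write $t=K^s$ with $\lambda_m\le s\le\lambda_{m+1}$. The function $u_\lambda$ lies between $\max(d^\lambda,td^{\lambda-1})$ and twice that quantity. Its distortion is thus at most $2K^{\max\{s(1-\lambda),(1-s)\lambda\}}$. For $\lambda_m$ and $\lambda_{m+1}$, the exponents are $s(1-\lambda_m)$ and $(1-s)\lambda_{m+1}$, and the smaller is at most $\gamma$. Hence $\kappa^0\le2K^\gamma$. Proposition 2 gives both bounds on $A_p^+$.

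*Optimal grids.* Every grid has $\gamma\le1/2$. The pair with $\lambda_m\le1/2<\lambda_{m+1}$ shows that $\gamma>1/4$. We may therefore write $1/\gamma=4\cos^2\alpha$ with $0<\alpha\le\pi/4$. Parametrize $[0,1]$ increasingly by
$$
\lambda(\beta)=\frac12+\frac12\tan\alpha\tan\beta=\frac{\cos(\beta-\alpha)}{2\cos\alpha\cos\beta},\qquad|\beta|\le\frac\pi2-\alpha .
$$
When $\beta$ and $\beta+2\alpha$ both lie in this range,
$$
\frac1{\lambda(\beta+2\alpha)}+\frac1{1-\lambda(\beta)}=2\cos\alpha\,\frac{\cos(\beta+2\alpha)+\cos\beta}{\cos(\beta+\alpha)}=4\cos^2\alpha .
$$
By monotonicity and the definition of $\gamma$, the parameters of consecutive grid points differ by at most $2\alpha$. Summing gives $\pi-2\alpha\le2\alpha(M-1)$, that is, $\alpha\ge\pi/(2M)$. The same identity shows that equality holds for the stated grid. $\square$

### S2.5 Proof of Theorem 3

*Part (i).* We have $1\le Z\le3$ and $EN_j\ge n/(3r^2)$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le81r^2/n<0.01$. Under (1) with $t=1$, we have $g(2)^2\le3/\rho$. On $\mathcal E$, we have $n/N_2\le9/(2\rho)$. The TEPE of $\bar y_2$ is therefore
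$$
\frac{\sigma^2}n\Big\{E_Tg^2+g(2)^2+\frac n{N_2}\Big\}\le\frac{9\sigma^2}{\rho n}.
$$

Write $\hat\theta(\lambda)=\sum_j\pi_j\bar y_j$, where $\pi_j\propto N_j\delta(j)^\lambda$ and $\sum_j\pi_j=1$. If $\rho=1$ and $\lambda=1/2$, then $\pi_1,\pi_3\le2/r$ on $\mathcal E$. Also $|g(1)|\le\sqrt3r$ and $|g(2)|,|g(3)|\le\sqrt3$. Hence $\{\sum_j\pi_jg(j)\}^2\le27$ and $\sum_jn\pi_j^2/N_j\le9/2+9/2+18=27$. This gives the bound $55\sigma^2/n$.

*A common event for (ii) and (iii).* Let $a=r\sigma/\sqrt n$ and $f=(a,0,0)$. Then $\operatorname{Var}_Tf\le\sigma^2/n$, so (1) holds with $t=1$. Moreover, $\theta^*=a/(Zr^2)\le a/30$ when $K_0$ is large.

Condition on covariates in $\mathcal E$. The three cell means are independent and Gaussian. The standard deviation of $\bar y_3$ is at least $\sqrt3a/2$, so $\bar y_3\ge a/2$ with probability at least $\Phi(-1/\sqrt3)>0.28$. The variances of $\bar y_1$ and $\bar y_2$ are at most $9a^2/(2r)$. For large $K_0$, the event
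$$
\mathcal H=\mathcal E\cap\{\bar y_1\ge a/2,\ \bar y_2\ge-a/20,\ \bar y_3\ge a/2\}
$$
thus has probability at least $1/4$. On $\mathcal H$, any convex combination of cell means with $\pi_2\le2/3$ satisfies
$$
\sum_j\pi_j\bar y_j-\theta^*\ge\frac a6-\frac a{30}-\frac a{30}=\frac a{10}. \tag{S4}
$$
An estimate exceeding $\theta^*$ by $a/10$ has loss at least $a^2/100=K^{1/2}\sigma^2/(100n)$.

*Part (ii).* If $\rho=1/r$, then on $\mathcal E$ every exponent satisfies $\pi_2^2/(\pi_1\pi_3)=N_2^2/(N_1N_3)\le4$. Hence $\pi_2\le\pi_1+\pi_3$, so $\pi_2\le1/2$. On $\mathcal H$, inequality (S4) holds for every candidate, and therefore throughout their convex hull.

*Part (iii).* If $\rho=1$, then on $\mathcal E$, OLS has $\pi_2\le2\pi_1$ and IWLS has $\pi_2\le2\pi_3$. Both satisfy (S4) on $\mathcal H$. It remains to show that the AIWMA estimate is at least $\min\{\hat\theta(0),\hat\theta(1)\}$.

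The coefficient of $w_m$ in the second term of (3) is nondecreasing in $\lambda_m$. Indeed, its derivative is a nonnegative multiple of the covariance of $\delta(x_i)$ and $\log\delta(x_i)$ under probabilities proportional to $\delta(x_i)^{\lambda_m}$.

Suppose that a minimizer $\hat w$ gave an estimate below both endpoints. Move $\hat w$ slightly toward the OLS vertex. The second term of (3) does not increase. The estimate rises toward $\hat\theta(1)$, so the first term strictly decreases. This contradicts minimality. $\square$

### S2.6 Proof of Theorem 4(i)

Take $t=\sqrt K$ and $a=L/2$. Suppose that $1\le P/\omega_t\le\kappa$ on $[1,K]$. The function $F(x)=2e^{-x/2}P(te^x)$ is a real exponential sum with exponents $\lambda_m-1/2$, and
$$
1\le F(x)\cosh(x/2)\le\kappa,\qquad|x|\le a.
$$
Define $H(s)=\log|F(a\sin s)|-\log(2\kappa)$. This function is subharmonic, $2\pi$-periodic and symmetric about the real axis. It satisfies $H(0)\ge-\log(2\kappa)$ and $H(s)\le-a|\sin s|/2$ for real $s$. By Lemma S2, $H\le M+2a$ on the line $\operatorname{Im}s=1$.

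Let $0<\eta\le1/2$ and $s_0\in\mathbb R$. In the strip $0<\operatorname{Im}s<1$, harmonic measure from $s_0+i\eta$ gives mass $\eta$ to the upper boundary. Its density at $s_0+s$ on the lower boundary is
$$
p_\eta(s)=\frac{\sin\pi\eta}{2(\cosh\pi s-\cos\pi\eta)}.
$$
Uniformly for $0\le s\le1$, Taylor expansion gives
$$
\sin(2s)\,p_\eta(s)=\frac2\pi\,\frac{\eta s}{s^2+\eta^2}+O(\eta).
$$
Since $|\sin(s_0+s)|+|\sin(s_0-s)|\ge|\sin2s|$, it follows that
$$
\int_{\mathbb R}|\sin(s_0+s)|\,p_\eta(s)\,ds\ge\int_0^1\sin(2s)\,p_\eta(s)\,ds\ge\frac2\pi\eta\log\frac1\eta-C_0\eta,
$$
with an absolute constant $C_0\ge0$. Put $C_1=2+C_0/2$. Bounding $H$ by the Poisson integral of its boundary bounds yields
$$
H(s_0\pm i\eta)\le\eta\Big(M+C_1a-\frac a\pi\log\frac1\eta\Big).
$$
Choose $\eta=\exp\{-\pi M/a-\pi(C_1+1)\}$, which is less than $1/2$. The right-hand side then equals $-a\eta$ for every $s_0$. The maximum principle in the strip $|\operatorname{Im}s|\le\eta$ gives $H(0)\le-a\eta$. Therefore
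$$
\kappa\ge\tfrac12e^{a\eta}=\tfrac12\exp\big(cLe^{-2\pi M/L}\big),\qquad c=\tfrac12e^{-\pi(C_1+1)}.
$$
Proposition 2(i) and $k(\kappa)\ge\kappa/4$ complete the proof. $\square$

### S2.7 Proof of Theorem 4(ii)

By Proposition 2(iii), it suffices to prove that $\kappa^\pm\to1$. If $t\le1/K$, take $P(d)=1$. If $t\ge K^2$, take $P(d)=d$. In both cases the distortion is at most $1+1/K$. We may thus assume that $1/K\le t\le K^2$. All estimates below are uniform in such $t$ and in $M\ge(1+\epsilon)L\log L/(2\pi)$, and $K$ is taken large.

*Step 1: reduction to polynomials.* Let $N=M-1$ and $v=d^{1/N}$. Real combinations of the powers in $\Lambda_M$ are exactly the real polynomials in $v$ of degree at most $N$. Parametrize the range of $v$ by
$$
v(s)=1+b+b\cos s,\qquad b=(e^{L/N}-1)/2.
$$
Since $L/N\to0$, we have $b\to0$, $a:=Nb=\{1+o(1)\}L/2$, and $v_*:=t^{1/N}\to1$. We must approximate $\omega(v)=v^N/(v^N+t)$ with relative error tending to zero.

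*Step 2: choice of interpolation nodes.* Let $x(s)=N\log v(s)-\log t$, and let $G(x)=\log\cosh(x/2)$ as before. Put
$$
Q(s)=-\log\omega\{v(s)\}=\log2+G\{x(s)\}-x(s)/2.
$$
We have $|x'|\le a$ and $|x''|\le2a$. The first two derivatives of $G\circ x$ are therefore bounded by $a/2$ and $a^2$. For $\xi>0$,
$$
|2Q(s)-Q(s+\xi)-Q(s-\xi)|\le\min(a\xi,a^2\xi^2)+a\xi^2 .
$$
The function $\tilde Q$ of Lemma S3 has the representation
$$
\tilde Q(s)=\frac1\pi\int_0^\pi\frac{2Q(s)-Q(s+\xi)-Q(s-\xi)}{4\sin^2(\xi/2)}\,d\xi,
$$
as can be checked on each $\cos js$ using Fejér's integral. Since $1/\{4\sin^2(\xi/2)\}=\xi^{-2}+O(1)$,
$$
|\tilde Q|\le\frac a\pi\log a+O(a)=\{1+o(1)\}\frac{L\log L}{2\pi}.
$$
Thus $|\tilde Q|\le(1-\tau)M$ with $\tau=\epsilon/\{2(1+\epsilon)\}$. Let $\Omega$ be the polynomial supplied by Lemma S3. On the range of $v$,
$$
|\Omega(v)|\le e^{C_\tau}\omega(v). \tag{S5}
$$

*Step 3: behavior at the poles.* The poles of $\omega$ are $z_j=v_*e^{i\pi j/N}$, for odd $j$ with $-N<j\le N$. For every $v\ge0$,
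$$
|z_j-v|\ge v_*|j|/N. \tag{S6}
$$
Write $z_j=v(\varphi_j+i\eta_j)$ with $\varphi_j$ real and $\eta_j>0$. Then $|z_j-v(\varphi_j)|\le b\sinh\eta_j$. By (S6), $\sinh\eta_j\ge v_*/a$, and hence $\eta_j\ge1/L\ge1/M$.

The reverse triangle inequality gives $|v_*-v(\varphi_j)|\le b\sinh\eta_j$. As $v(\varphi_j)\ge1$,
$$
Q(\varphi_j)=\log\big[1+\{v_*/v(\varphi_j)\}^N\big]\le\log2+a\sinh\eta_j .
$$
Also $Q\le\log2+2L$, because $t\le K^2$. Use the first bound when $\eta_j\le1$ and the second when $\eta_j>1$. This gives $Q(\varphi_j)\le\log2+2L\eta_j$. Since $2L\le\tau M/2$, Lemma S3 yields
$$
|\Omega(z_j)|\ge\tfrac12e^{-C_\tau}\exp\{\tau M/(2L)\}. \tag{S7}
$$

*Step 4: interpolation.* The partial-fraction expansion of $\omega$ is $\omega(v)=1+\sum_jz_j/\{N(v-z_j)\}$. Define
$$
P(v)=1+\sum_j\frac{z_j}{N(v-z_j)}\Big\{1-\frac{\Omega(v)}{\Omega(z_j)}\Big\}.
$$
This is a polynomial of degree at most $M-1=N$. It is real because the poles are closed under conjugation. By (S5)–(S7), on the range of $v$,
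$$
\Big|1-\frac{P(v)}{\omega(v)}\Big|\le\frac{|\Omega(v)|}{\omega(v)}\sum_j\frac1{|j|\,|\Omega(z_j)|}\le4e^{2C_\tau}(1+\log M)\exp\{-\tau M/(2L)\}.
$$
Finally, $M/L\ge(\log L)/(2\pi)\to\infty$ and $\log M\le\log(M/L)+2\pi M/L$. The right-hand side therefore tends to zero uniformly, and $\kappa^\pm\to1$. $\square$
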